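# When Two Patrols Can Pass: The Logarithmic Price of Perturbed-Leader Planning in a Fixed Park

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online patrol planners for Green Security Games, such as MINION-sm of Gholami et al., add noise to estimated rewards and follow the best route. Consider patrols of length $T$, $M$ poachers and $D$ rounds, and let $m=\min\{M,T\}$. The regret bound stated for MINION-sm contains an extra factor $\sqrt m$. It is unclear (i) how much of this factor better noise can remove, and (ii) how the answer depends on the park.

We study both questions for a fixed connected park with $L\ge2$ cells, $T\ge4L$ and large $D$, with constants depending on the park. The minimax regret is then $\Theta(\sqrt{TmD})$. (I) Unless the park is a unit interval graph, every noise law held fixed across rounds, however correlated, has regret $\Omega(\sqrt{TmD\log 2m})$. This holds with full information against an oblivious attacker. It also holds with semi-bandit feedback and geometric resampling, against an attacker who knows the defender's estimates. (II) Explicit noise laws match this bound in both models. (III) On unit interval graphs with full information, one random number per round attains the minimax rate.

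## KEYWORDS

Green Security Games; Follow the Perturbed Leader; Online Shortest Paths; Lower Bounds; Unit Interval Graphs

## 1 INTRODUCTION

Rangers must learn where poachers operate while walking routes that respect the terrain. Gholami et al. [7] model this as online learning over paths in a time-unrolled graph. Their planner, MINION-sm, follows the perturbed leader (FPL), so it needs only longest-path computations. Its stated regret bound is $O(\sqrt{TMDm\log LT})$.

The natural way to improve such a planner is to change its noise, which could be correlated, heavy-tailed, or tailored to the map. We determine how far this can go. Call a park a *corridor* if it is a unit interval graph: its cells can be placed on a line so that the legal moves are exactly those of length at most one. Paths and complete graphs are corridors. A T-junction is not, nor is any four-neighbor grid of size at least $2\times2$.

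This paper makes three contributions. First, we prove that outside corridors every fixed noise law loses a factor $\sqrt{\log m}$. In such a park, two routes can trade places without ever being able to exchange their remaining parts. This lets the attacker randomize the signs with which the noise accumulates. Second, we construct noise that loses no more than this factor. Third, we show that in corridors with full information nothing need be lost.

For a fixed connected park, $T\ge4L$ and large $D$, the regrets are as follows, in units of $\sqrt{TmD}$.

| Park and feedback | Best algorithm | Best FPL | MINION-sm |
|---|---|---|---|
| Not a corridor, semi-bandit | $\Theta(1)$ | $\Theta(\sqrt{\log 2m})$ | $\Omega(m^{1/4})$ |
| Not a corridor, full information | $\Theta(1)$ | $\Theta(\sqrt{\log 2m})$ | not applicable |
| Corridor, full information | $\Theta(1)$ | $\Theta(1)$ | not applicable |

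The semi-bandit lower bounds for FPL assume geometric resampling with a cap of at least $2\ln D$, and an attacker who knows the current estimates. We do not settle corridors under semi-bandit feedback. Our FPL upper bounds also hold when $T\ll L$, the regime emphasized in [7], but we do not claim that they are tight there.

## 2 RELATED WORK

Kalai and Vempala [10] applied FPL to online shortest paths. Neu and Bartók [12] introduced geometric resampling and proved general FPL bounds that exceed the minimax rates [1, 11] by about $\sqrt T$ in our notation. Xu et al. [16] brought this method to security games, and Gholami et al. [7] added scheduling constraints.

Later work studies heavy-tailed perturbations for fixed-size subsets and matroids [3, 4, 17], and anisotropic Gaussian perturbations for structured action sets [18]. The closest lower bound is due to Cohen and Hazan [5] and concerns a class of log-concave perturbations. Ours places no condition on the law, is matched up to constants, and identifies the graphs on which it holds under full information.

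Several of our tools have precedents. Dorkofikis et al. [6], studying low-stretch trees, observe that i.i.d. perturbations concentrate along long paths and correlate them to avoid this. Our exploration scheme imitates the soft exploration of Bubeck, Cohen and Li [2]. The corridor argument uses Topkis's monotonicity principle [14]. The triples in Lemma 5.3 are Jackowski's astral triples [9]. Unit interval graphs also mark a complexity boundary for minimum cost homomorphisms [8].

## 3 PROBLEM FORMULATION

**Game Description** The park is a connected undirected graph $G$ with $L\ge2$ cells, one of which is the post. A *route* occupies one cell at each time $1,\dots,T$. It starts and ends at the post, and at each step it waits or crosses an edge. A *target* is a pair $(l,t)$ on some route. There are $N\le LT$ targets. We identify routes with their indicator vectors, which form the set $\mathcal V$. Let $u_l$ be the route that goes straight to $l$, waits as long as possible, and returns.

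In round $d$ the defender picks $v_d\in\mathcal V$. Simultaneously, the attacker picks $r_d\in[0,1]^N$ with at most $M$ nonzero entries. We may assume $M\le N$, so $m\le M\le Lm$. The attacker knows everything from earlier rounds, including the defender's past random draws. With *semi-bandit feedback* the defender sees $r_d$ on her route. With *full information* she sees all of $r_d$. Our lower bounds use only rewards in $\{0,1\}$.

**Defender's Objective** The defender minimizes
$$R_D=\max_{u\in\mathcal V}\mathbb E\sum_{d=1}^D(u-v_d)\cdot r_d .$$

**Perturbed-Leader Planners** Let $\phi(y)=\max_{v\in\mathcal V}v\cdot y$. The *leader* $v(y)$ is the maximizer, with ties broken in a fixed order. An *FPL planner* has a law $\nu$ on $\mathbb R^N$, which may depend on $G,T,M,D$. It plays $v_d=v(\tilde r_d+z_d)$ with a fresh $z_d\sim\nu$, where $\tilde r_d=\sum_{e<d}x_e$ is the cumulative reward estimate. Write $p(y)=\mathbb E\,v(y+z)$ and $p_d=p(\tilde r_d)$.

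With full information, $x_d=r_d$. With semi-bandit feedback, $x_{d,i}=K_{d,i}v_{d,i}r_{d,i}$. Here $K_{d,i}$ is the index of the first independent copy of $v_d$ that visits $i$, capped at $W$. We allow any cap with $2\ln D\le W\le\infty$. Given the past and $r_d$, the moments of the geometric distribution give, for $p_{d,i}>0$,
$$\mathbb E\,x_{d,i}=\bigl(1-(1-p_{d,i})^W\bigr)r_{d,i},\qquad \mathbb E\,x_{d,i}^2\le 2r_{d,i}^2/p_{d,i}. \tag{1}$$

MINION-sm is an FPL planner. With probability $1-\gamma$ its noise is i.i.d. exponential with rate $\eta$. Otherwise it explores a random route $u$ chosen independently of the estimates, which the noise $z=(DWT+1)u$ reproduces.

For all $y$ and $x$,
$$v(y)\cdot x\le\phi(y+x)-\phi(y)\le v(y+x)\cdot x. \tag{2}$$
Summing the right inequality gives the be-the-leader bound [10]. For $z\ge0$ and $u\in\mathcal V$,
$$\sum_d\bigl(u-v(\tilde r_d+z)\bigr)\cdot x_d\le\phi(z)+\sum_d x_d\cdot\bigl(v(\tilde r_{d+1}+z)-v(\tilde r_d+z)\bigr). \tag{3}$$

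**Benchmark** The following fact is standard.

**Proposition 3.1.** *For $T\ge4L$ and large $D$, the minimax regret over all algorithms is $\Theta(\sqrt{TmD})$ in both feedback models, with constants depending on $G$.*

*Proof.* For the lower bound, attack $\min\{M,T-2\}$ interior times per round, cycling through these times. At each, attack the post or a fixed neighbor according to a fair coin. Every sequence of these two cells is feasible, so Khintchine's inequality gives regret $\Omega(\sqrt{mD/T})$ per time step.

For the upper bound, run mirror descent with negative entropy on $(1-L\eta)\operatorname{conv}\mathcal V+\eta\sum_lu_l$. Every target has probability at least $\eta$, so the importance-weighted rewards are at most $1/\eta$. The mirror descent bound [1], with $e^a-1-a\le a^2$ for $a\le1$, gives regret at most $T\ln L/\eta+\eta MD$ within this set. Shrinking the set costs at most $L\eta mD$. Optimize $\eta$. □

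## 4 PATROL ROUTE PLANNING WITH BETTER NOISE

### 4.1 Noise I: Dyadic scales

Let $h=\lceil\log_2m\rceil$ and $s_t=\gcd(t,2^h)$. The *dyadic noise* is $\zeta_{(l,t)}=s_tE_{(l,t)}$, where the $E_i$ are independent standard exponentials. Put
$$S=T(h+1),\qquad \kappa=2+\min\{2h,28L\}.$$
Then $\sum_ts_t\le S$, $\mathbb E\phi(\zeta)\le S(1+\ln L)$ and $\kappa\le2m$. For tightness it is essential that $\kappa$ stays bounded in a fixed park.

**Lemma 4.1.** *Let $z=\zeta/\eta$. Let $x\ge0$ have at most $m$ nonzero entries on each route. For every $y$,*
$$x\cdot\bigl(p(y+x)-p(y)\bigr)\le\eta\kappa\sup_{0\le\theta\le1}\sum_ip_i(y+\theta x)\,x_i^2 .$$

*Proof.* By subdividing the segment, it suffices to prove, uniformly in $y$, that
$$x\cdot\bigl(p(y)-p(y-\varepsilon x)\bigr)\le\varepsilon\eta\kappa\sum_ip_i(y)x_i^2+O(\varepsilon^2).$$

Use weights $y+z$. Almost surely, distinct sets of targets have distinct weights. Let $v$ be the leader. For each time $t$ with at least two targets, let $a^t$ be the best route that differs from $v$ at time $t$, and let $\Gamma_t$ be the amount by which it trails $v$. It differs from $v$ on a single interval $J_t\ni t$, since any other detour could be removed at a profit.

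Let $f_\tau$ be the entry of $x$ visited by $v$ at time $\tau$. Write $f(J)=\sum_{\tau\in J}f_\tau$ and $I_t=(t-s_t,t+s_t)\cap[T]$.

*Locating a change of leader.* Let $v'=v(y+z-\varepsilon x)$. It trails $v$ by at most $\varepsilon x\cdot(v-v')$. Three distinct binary vectors are never collinear, so their two weight differences have a bounded joint density. Hence two routes come within $\varepsilon\|x\|_1$ of the leader with probability $O(\varepsilon^2)$. Outside this event, if $v'\ne v$, then $v'$ is the second-best route. It differs from $v$ on an interval $J$, and $v'=a^t$ for every $t\in J$.

If $J$ contains no multiple of $2^h$, then $J\subseteq I_t$ for the $t\in J$ with largest $s_t$. Otherwise $J$ is covered by the intervals $I_t$ with $t\in J$ and $s_t=2^h$. Therefore
$$x\cdot(v-v')\le\sum_{t:\,s_t<2^h,\ J_t\subseteq I_t}f(J_t)\,\mathbf 1\{\Gamma_t\le\varepsilon f(J_t)\}+\sum_{t:\,s_t=2^h}f(I_t)\,\mathbf 1\{\Gamma_t\le\varepsilon f([T])\}.$$

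Fix a target $i$ at time $t$ and all noise except $z_i$. The leader visits $i$ exactly when $z_i$ exceeds a threshold. On that event $v$ and $a^t$ are fixed, and $\Gamma_t$ is the excess over the threshold. By memorylessness, $\Gamma_t\le b$ has conditional probability at most $\eta b/s_t$. So the right side has expectation at most
$$\varepsilon\eta\,\mathbb E\Bigl[Q+2f([T])^2/2^h\Bigr],\qquad Q=\sum_{t:\,s_t<2^h,\ J_t\subseteq I_t}f(J_t)^2/s_t .$$
We have $f([T])^2\le m\sum f_\tau^2$ and $\mathbb E\sum f_\tau^2=\sum p_i(y)x_i^2$. It remains to bound $Q$.

*Bounding $Q$.* For each scale $s<2^h$, the intervals $I_t$ with $s_t=s$ are disjoint and contain fewer than $2s$ times. Cauchy–Schwarz gives $Q\le2h\sum f_\tau^2$.

For a target $j$ off $v$, let $n(j)$ be the number of steps until the best path from $j$ to the final target meets $v$. Take $t$ appearing in $Q$, and let $j_\tau$ be the target of $a^t$ at time $\tau\in J_t$, $\tau\ge t$. From $j_\tau$ onward, $a^t$ is that best path. The numbers $n(j_\tau)$ are therefore distinct and lie in $[1,s_t]$. Weighted Cauchy–Schwarz gives
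$$\frac1{s_t}\Bigl(\sum_{\tau\in J_t,\,\tau\ge t}f_\tau\Bigr)^2\le2\sum_{\tau\in J_t,\,\tau\ge t}f_\tau^2\sqrt{n(j_\tau)/s_t}.$$
Now sum over $t$. There are at most $L$ targets $j$ at time $\tau$. Each occurs at most once per scale, and only at scales $s\ge n(j)$. The coefficient of $f_\tau^2$ is thus at most $2L/(1-2^{-1/2})\le7L$. The times $\tau<t$ are handled symmetrically. Using $(a+b)^2\le2a^2+2b^2$ gives $Q\le28L\sum f_\tau^2$. □

**Theorem 4.2.** *With full information and a suitable $\eta$, the noise $\zeta/\eta$ has $R_D\le2\sqrt{\kappa SmD(1+\ln L)}$ in every park.*

*Proof.* We have $\sum_ip_ir_{d,i}^2\le m$ for every $p\in\operatorname{conv}\mathcal V$. So (3) and Lemma 4.1 give $R_D\le S(1+\ln L)/\eta+\eta\kappa mD$. □

### 4.2 Noise II: Dyadic scales with soft exploration

With semi-bandit feedback, a rarely visited target can receive a very large estimate. We control this by occasionally giving a random target a bonus of random size. Let $\Lambda=4\ln(2LTD)$ and $H=S\Lambda$.

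```
Algorithm 1: Noise law for semi-bandit feedback (used with W = ∞)
  parameter: η ≤ 1/(96 N m Λ)
1 Let η_k = η/2^k for k ≥ 0.
2 Let π_k = 48 N m Λ η_k for k ≥ 1, and π_0 = 1 − Σ_{k≥1} π_k.
3 Draw a level k ~ π, a uniform target j, and dyadic noise ζ.
4 Return z = ζ/η if k = 0, and z = (ζ + 2H e_j)/η_k otherwise.
```

**Theorem 4.3.** *With semi-bandit feedback and a suitable $\eta$, in every park Algorithm 1 has*
$$R_D\le4\sqrt{\kappa SMD(1+\ln L)}+O(NmS\Lambda^3).$$

*Proof.* Call $\zeta$ *small* if every $E_i\le\Lambda$. This fails with probability at most $Ne^{-\Lambda}\le1/2$. For small $\zeta$, every route has $0\le v\cdot\zeta\le H$.

Fix a round and write $y=\tilde r_d$, $x=x_d$, $p=p_d$. Let $\Delta(v)=\phi(y)-v\cdot y$ and $\Delta_i=\min_{v\ni i}\Delta(v)$. Take the least $k\ge1$ with $\Delta_i<H/\eta_k$. If this level is drawn, $j=i$ and $\zeta$ is small, then the leader visits $i$. Hence $p_i\ge\pi_k/2N$, and so
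$$1/p_i\le\max\{1/\eta,\Delta_i/H\}/(12m\Lambda). \tag{4}$$
Let $\mathcal E$ be the event that $K_{d,i}\le\Lambda/p_i$ for all $i$. It fails with probability at most $Ne^{1-\Lambda}$. On $\mathcal E$, every route satisfies
$$x\cdot v\le\max\{1/\eta,\Delta(v)/H\}/12 .$$

Assume $\mathcal E$. Condition on the level $k$ and target $j$ of a fresh noise vector, and let $0\le\theta\le1$. There are two kinds of routes.

- Suppose $\Delta(v)\le6H/\eta_k$. If $v$ leads at $y+\theta x+z$, it still leads when the part of $x$ off $v$ is removed. Absorbing the remaining part into the exponential noise changes its density by a factor at most $e^{\eta_kx\cdot v}\le2$. So $v$ is at most twice as likely to lead at $y+\theta x$ as at $y$.
- Suppose $\Delta(v)>6H/\eta_k$. Then $v$ still trails by more than $3H/\eta_k$ at $y+\theta x$. It can lead only if $\zeta$ is not small.

Apply Lemma 4.1 for each $(k,j)$ and average. On $\mathcal E$, this round's term in the last sum of (3) is at most
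$$\eta\kappa\sum_i(2p_i+Ne^{-\Lambda})x_i^2 .$$
By (1), the part containing $2p_i$ has expectation at most $4\eta\kappa M$. By (1), (4) and $\mathbb E\Delta_i\le ND$, the other part has expectation at most $1/D$. Off $\mathcal E$ the term is at most $\|x\|_1$. The counts $K_{d,i}$ are independent of $v_d$, so Cauchy–Schwarz bounds this contribution by $N\sqrt{2Ne^{1-\Lambda}}\le1/D$.

The estimates are unbiased, so regret splits into the $\pi$-weighted contributions of the levels. Levels above $\lceil\log_2D\rceil$ have total weight at most $1/D$ and contribute at most $m$. For the others use (3). A level $k\ge1$ has $\pi_k\mathbb E\phi(z)\le3H\pi_k/\eta_k=144Nm\Lambda H$. Altogether,
$$R_D\le S(1+\ln L)/\eta+4\eta\kappa MD+144Nm\Lambda H\lceil\log_2D\rceil+m+2 .$$
Optimize over the permitted $\eta$. □

In a fixed park, both theorems give $O(\sqrt{TmD\log2m})$ for large $D$.

### 4.3 Noise III: A single tilt for corridors

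Number the cells of a corridor $1,\dots,L$ along the line, and let $w_{(l,t)}=l$. Use the noise $z=\xi w$, where $\xi$ is uniform on $[0,\sigma]$.

**Theorem 4.4.** *In a corridor with full information, this noise with $\sigma=\sqrt{2mD/T}$ has $R_D\le2L\sqrt{2TmD}$.*

*Proof.* The timewise minimum $v\wedge v'$ and maximum $v\vee v'$ of two routes are routes, and their indicator vectors sum to $v+v'$. If two distinct routes are optimal, then so are their minimum and maximum, which have different $w$-weights. So for each $y$, the maximizer at $y+\xi w$ is unique for all but finitely many $\xi$.

Suppose $y'-y$ is nondecreasing in $l$ at every time, and the maximizers $v,v'$ at $y,y'$ are unique. Then
$$y'\cdot(v\vee v'-v')\ge y\cdot(v\vee v'-v')=y\cdot(v-v\wedge v')\ge0 .$$
Hence $v'=v\vee v'$, that is, $v'$ lies weakly above $v$.

The vectors $w$, $w+r_d$ and $w-r_d$ are nondecreasing in $l$. So for almost every $\xi$, the leaders before and after round $d$ both lie between $v(\tilde r_d+(\xi-1)w)$ and $v(\tilde r_d+(\xi+1)w)$. At a given time, the cell of $v(\tilde r_d+\xi w)$ is monotone in $\xi$ and has fewer than $L$ jumps. The two leaders therefore differ at that time with probability at most $2L/\sigma$. At most $m$ times are attacked, so (3) gives $R_D\le LT\sigma+2LmD/\sigma$. □

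## 5 LIMITS OF EVERY NOISE LAW

**Theorem 5.1.** *Suppose $G$ is not a corridor. There is $c>0$, depending only on $G$, with the following property. For $T\ge4L$, $M\ge1$ and $D\ge D_0(G,T,M)$, every FPL planner of Section 3 has worst-case regret*
$$\mathcal R\ge c\sqrt{TmD\log2m}$$
*in either feedback model. With full information, an oblivious attacker suffices.*

We first show that low regret forces the total noise to be small. Small noise must then be weak on detours of some length. Finally, the attacker exploits those detours.

We may assume $\mathcal R\le T^2\sqrt D$, since otherwise there is nothing to prove. In this section, $O(\cdot)$ and $o(\cdot)$ refer to $D\to\infty$. They may depend on $G,T,M$, but not on the planner.

### 5.1 Low regret forces small noise

Let $\mathcal T=\{L+1,\dots,T-L\}$. For $t\in\mathcal T$, put $o_t=\max_lz_{(l,t)}-\min_lz_{(l,t)}$. Call $z$ *tame* if $z\cdot(v-v')\le D^{0.9}$ for all routes $v,v'$, and *wild* otherwise.

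**Lemma 5.2.** *For large $D$,*
$$\mathbb E\min\Bigl\{\sum_{t\in\mathcal T}o_t,\ \frac D{2T}\Bigr\}\le2L^2\mathcal R,\qquad \delta:=\Pr(z\text{ is wild})=O(D^{-0.4}).$$

*Proof.* Fix a route $u$, and let one poacher cycle through its targets. Put $\psi_u(y)=\phi(y)-u\cdot y$, and let $z\sim\nu$ be independent of the game. Since $u-p_d\ge0$ on $u$, (1) and (2) give
$$\mathbb E\bigl[\psi_u(z)-\psi_u(\tilde r_{D+1}+z)\bigr]\le\mathbb E\sum_d(u-p_d)\cdot x_d\le\mathcal R .$$
The expected number of missed attacks is at most $\mathcal R$. So with probability at least $1/2$, every target of $u$ has final estimate at least $\lfloor D/T\rfloor-2\mathcal R\ge D/2T$. Estimates off $u$ are zero. The bracket is therefore always nonnegative, and on this event it is at least $\min\{\psi_u(z),D/2T\}$. Hence
$$\mathbb E\min\{\psi_u(z),D/2T\}\le2\mathcal R .$$
Markov's inequality and a union bound over $u$ give the bound on $\delta$.

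If $l'$ is adjacent to $l$, then $u_l$ can be moved to $l'$ at any subset of $\mathcal T$. So $\psi_{u_l}(z)\ge\sum_{t\in\mathcal T}(z_{(l',t)}-z_{(l,t)})_+$. Connectivity gives $\sum_to_t\le L\sum_l\psi_{u_l}(z)$, and the first claim follows. □

### 5.2 Two patrols that pass each other

Consider two teams moving simultaneously. A step $(a,b)\to(a',b')$, with $a\ne b$ and $a'\ne b'$, is *rigid* if at least one of the crossing moves $a\to b'$ and $b\to a'$ is illegal.

**Lemma 5.3.** *If $G$ is not a corridor, there are nonadjacent cells $l_1,l_2$ and a sequence of rigid steps from $(l_1,l_2)$ to $(l_2,l_1)$.*

*Proof.* A graph that is not a unit interval graph contains one of the following as an induced subgraph [13, 15]:

- a cycle of length at least four;
- the claw $K_{1,3}$;
- the net, a triangle with a pendant vertex at each corner;
- the tent, a triangle with a new vertex joined to the ends of each side.

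In a cycle, choose nonadjacent $l_1,l_2$ and any third cell $l_3$. In the other cases, choose the three outer vertices. Any two chosen cells are then joined by a path that avoids the third and has no two consecutive cells adjacent to it. Walking this path while the other team waits at the third cell uses only rigid steps. Now move
$$(l_1,l_2)\to(l_3,l_2)\to(l_3,l_1)\to(l_2,l_1).\qquad□$$

Call this sequence a *swap*. Waiting at $(l_1,l_2)$ is also rigid. An *opening* starts with both teams at $l_1$ and sends one along a shortest path to $l_2$. All its steps after the first are rigid. A *closing* is an opening in reverse. By adding waits at $(l_1,l_2)$, give all three maneuvers a common length $k\ge2$, depending only on $G$.

If $m<4k$, Theorem 5.1 follows from Proposition 3.1. Otherwise let $J=\lfloor\log_2(m/2k)\rfloor$, and consider the *scales* $\ell=2k,4k,\dots,2^Jk$.

At scale $\ell$, place $\lfloor|\mathcal T|/\ell\rfloor\ge T/4\ell$ disjoint *blocks* of $\ell$ consecutive times in $\mathcal T$. Each block has $n=\ell/k$ segments and signs $\epsilon_1,\dots,\epsilon_{n-1}$. After segment $j<n$, the teams are at $(l_1,l_2)$ if $\epsilon_j=1$ and at $(l_2,l_1)$ otherwise. The first segment is an opening and the last is a closing. Each other segment is a wait or a swap, as the signs require. Negating all signs exchanges the roles of the teams.

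A scale together with signs for all its blocks is a *layout*. In block $I$, the teams trace two disjoint *lanes* of $\ell-1$ targets before they meet again. Let $A_I,B_I$ be their indicator vectors, and let $\xi_I=z\cdot(A_I-B_I)$. Call $I$ *$\lambda$-narrow* if $\Pr(|\xi_I|>\lambda\ell)\le1/6$.

**Lemma 5.4.** *Let $\lambda=384L^2\sqrt{3k}\,\mathcal R/(TJ)$. For large $D$, some layout has at least half of its blocks $\lambda$-narrow.*

*Proof.* Choose the signs independently and uniformly, and fix $z$. Each segment's contribution to $\xi_I$ is odd in the signs, so it has mean zero. Nonconsecutive segments are independent. Thus $\mathbb E_\epsilon\xi_I^2\le3k\sum_{t\in I}o_t^2$. By Chebyshev's inequality,
$$Z:=\sum_\ell\lambda\ell\sum_I\Pr_\epsilon(|\xi_I|>\lambda\ell)\le\sum_{t\in\mathcal T}\sum_\ell\min\Bigl\{\lambda\ell,\frac{3k\,o_t^2}{\lambda\ell}\Bigr\}\le4\sqrt{3k}\sum_{t\in\mathcal T}o_t .$$
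The last step sums two geometric series. Also $Z\le\lambda TJ\le D/2T$ for large $D$. Lemma 5.2 therefore gives $\mathbb EZ\le8L^2\sqrt{3k}\,\mathcal R=\lambda TJ/48$.

Some scale contributes at most $\lambda T/48$. At that scale, the average over blocks and signs of $\Pr(|\xi_I|>\lambda\ell)$ is at most $1/12$. Fix signs that do at least this well, and apply Markov's inequality over the blocks. □

### 5.3 Exploiting narrow blocks

**Lemma 5.5.** *Suppose a layout has at least half of its blocks $\lambda$-narrow, where $1\le\lambda=O(\sqrt D)$. Then $\mathcal R\ge mD/(10^5\lambda)$ for large $D$.*

*Proof.* Select as many narrow blocks as possible, up to $\lfloor m/\ell\rfloor$. Their number $b$ satisfies $m/16\le b(\ell-1)\le m$. From now on, $I$ ranges over these blocks. Let $F$ be the set of routes that follow a whole lane in each such block and agree with $u_{l_1}$ elsewhere. Let $U$ be the set of targets they use. Write $\Pr'$ for the noise law conditioned on being tame, and $p'_d$ for the corresponding mean leader.

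*Step 1: A reward that favors $F$.* Consider routes inside $U$. At a rigid step, one of the lanes cannot be left. The indicator of being on that lane after the step, minus the indicator before it, is 1 if the route changes lanes and 0 otherwise. So the number of lane changes is a linear function of the route.

Subtract this function from a large multiple of $\mathbf 1_U$ and normalize. This gives a probability vector $\mu$ on $U$ such that $\mu\cdot v$ is maximal exactly on $F$. Every other route is worse by at least some $g\in(0,1]$. There are finitely many layouts and selections, so $g$ can be chosen independently of $D$ and $\nu$.

*Step 2: The comparator.* Cover $[-\lambda\ell,\lambda\ell]$ by at most $5\lambda$ intervals $[\alpha,\beta]$ of length $\ell/2$. Since $I$ is narrow and $\delta\to0$, the ranges $[\Pr'(-\xi_I<\alpha),\Pr'(-\xi_I\le\beta)]$ cover $[1/4,3/4]$. So some interval $Q_I=[\alpha,\beta]$ and some $q_I\in[1/4,3/4]$ satisfy
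$$\Pr{}'(-\xi_I<\alpha)\le q_I-\frac1{20\lambda},\qquad \Pr{}'(-\xi_I\le\beta)\ge q_I+\frac1{20\lambda}. \tag{5}$$
Let $q\in\operatorname{conv}F$ take lane $A_I$ with probability $q_I$.

*Step 3: The attacker.* In each round, toss a fair coin. On heads, attack one target drawn from $\mu$. On tails, in each block attack all of $A_I$ if $A_I\cdot(q-p'_d)\ge0$, and all of $B_I$ otherwise. With full information, $p'_d$ depends only on past attacks, so this attacker is oblivious.

Since $(A_I+B_I)\cdot(q-p'_d)\ge0$,
$$\rho_d:=\mathbb E\bigl[(q-p'_d)\cdot r_d\mid\text{past}\bigr]\ge\frac g2\Pr{}'(\text{leader}\notin F)+\frac12\sum_I\bigl|A_I\cdot(q-p'_d)\bigr|. \tag{6}$$
Let $X=\mathbb E\sum_d\rho_d$. Let $X_{\rm w}$ be the analogous sum with the noise conditioned on being wild, or 0 if $\delta=0$. Then
$$\mathcal R\ge(1-\delta)X+\delta X_{\rm w}. \tag{7}$$
The trivial bound $X_{\rm w}\ge-TD$ gives $X=O(D^{0.6})$.

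Call round $d$ *typical* if $\rho_d\le g/200$. The expected number of atypical rounds is $O(D^{0.6})$. In a typical round, (6) shows that the leader lies in $F$ and follows any specified lane with $\Pr'$-probability at least $0.23$. For large $D$, the unconditioned probability is at least $1/5$.

In particular, $p_{d,i}\ge1/5$ on $U$ in typical rounds. Let $Y_{I,d}=(A_I-B_I)\cdot\tilde r_d$. As $1/5>1/6$, each lane is preferred for some noise with $|\xi_I|\le\lambda\ell$. Hence $|Y_{I,d}|\le\lambda\ell$ in typical rounds.

*Step 4: The estimates.* In a typical round, (1) shows that each coordinate of $x_d$ has bounded second moment and bias at most $(4/5)^W\le D^{-0.4}$. In any round, $\|x_d-r_d\|_1$ has conditional mean at most $2M$. Let $n^A_{I,d}$ and $n^B_{I,d}$ count the lane attacks before round $d$. Doob's inequality gives
$$\mathbb E\max_{d\le D+1}\Bigl\|\tilde r_d-\frac d2\mu-\sum_I\bigl(n^A_{I,d}A_I+n^B_{I,d}B_I\bigr)\Bigr\|_1=O(D^{0.6}).$$
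Since $\mu\cdot A_I=\mu\cdot B_I$, in a typical round $|n^A_{I,d}-n^B_{I,d}|$ is at most $\lambda\ell$ plus this error. The difference changes by at most one per round, and atypical rounds are few. Therefore
$$\tilde r_d=\frac d2\mu+\sum_In^A_{I,d}(A_I+B_I)+e_d,\qquad \mathbb E\max_{d\le D+1}\|e_d\|_1=O(D^{0.6}). \tag{8}$$
Under the first two terms of (8), all routes of $F$ tie, and every other route trails by at least $gd/2$.

*Step 5: Wild noise is negligible.* For every fixed $z$, the left inequality of (2), the subadditivity of $\phi$, and (8) give
$$\sum_d\bigl(q-v(\tilde r_d+z)\bigr)\cdot x_d\ge q\cdot\tilde r_{D+1}-\phi(\tilde r_{D+1})\ge-\|e_{D+1}\|_1 .$$
Replacing $x_d$ by $r_d$ changes the expectation by at most the total bias, which is $O(D^{0.6})$. Thus $\delta X_{\rm w}\ge-O(D^{0.2})$.

*Step 6: Tame noise is costly.* By (8), with probability $1-o(1)$ we have $\|e_d\|_1\le D^{0.9}$ for all $d$. In that case, for $d\ge D/2$ and large $D$, every tame leader lies in $F$. It takes $A_I$ if $Y_{I,d}+\xi_I>0$ and $B_I$ if this sum is negative. By (5) and (6), block $I$ then contributes at least $(\ell-1)/40\lambda$ to $\rho_d$ whenever $Y_{I,d}\notin Q_I$.

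In a typical round, with probability at least $1/10$ the coin shows tails and the defender follows the attacked lane of $I$. Then $Y_I$ moves by at least $\ell-1$, which exceeds the length of $Q_I$. So
$$\Pr(Y_{I,d}\notin Q_I)+\Pr(Y_{I,d+1}\notin Q_I)\ge\tfrac1{10}\Pr(d\text{ is typical}).$$
Summing over the second half of the game, $Y_I$ lies outside $Q_I$ in at least $(1-o(1))D/40$ of those rounds in expectation. Hence
$$X\ge(1-o(1))\frac{b(\ell-1)D}{1600\lambda}\ge(1-o(1))\frac{mD}{25600\lambda}.$$
This is $\Omega(\sqrt D)$, so (7) and Step 5 finish the proof. □

*Proof of Theorem 5.1.* Take $\lambda$ from Lemma 5.4. It is $O(\sqrt D)$, and Proposition 3.1 gives $\lambda\ge1$ for large $D$. Lemma 5.5 yields
$$\mathcal R^2\ge\frac{TmDJ}{384\cdot10^5L^2\sqrt{3k}} .$$
Finally, $J$ is at least a multiple of $\log2m$ that depends only on $G$. □

### 5.4 The noise of MINION-sm

**Corollary 5.6.** *Under the hypotheses of Theorem 5.1, MINION-sm with any $\eta$, $\gamma$ and finite $W\ge2\ln D$ has $\mathcal R\ge c'm^{1/4}\sqrt{TmD}$, where $c'>0$ depends only on $G$.*

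*Proof.* As before, assume $m\ge4k$ and $\mathcal R\le T^2\sqrt D$. The exploration noise is wild, so $\gamma=o(1)$.

Under the exponential noise, the $o_t$ are independent, and each dominates an exponential variable of mean $1/\eta$. So $\sum o_t\ge T/4\eta$ with probability at least $1/2$. Lemma 5.2 gives $1/\eta\le32L^2\mathcal R/T$.

Take any layout at the largest scale, where $\ell>m/4$. Under the exponential noise, $\xi_I$ has mean zero and variance at most $2\ell/\eta^2$. So every block is $\lambda$-narrow for $\lambda=320L^2\mathcal R/(T\sqrt m)\ge5/(\eta\sqrt\ell)$. Apply Lemma 5.5. □

## 6 CONCLUSION

We determined how far a fixed noise law can improve perturbed-leader patrol planning in a fixed park, for long patrols and many rounds. (I) Outside corridors, the factor $\sqrt m$ in the bound of [7] can be reduced to $\sqrt{\log2m}$ and no further, in both feedback models as defined here. (II) With full information, FPL attains the minimax rate exactly when the park is a unit interval graph.

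Three cases remain open: semi-bandit feedback in corridors, the semi-bandit lower bound against oblivious attackers, and noise laws that change between rounds.
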